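# The quantile process of a uniformly convex log-gas at every temperature: contraction, $L_2$ limit laws and tests of Shapiro–Wilk type

Claude

*Autonomous unpublished manuscript*

We study $n$ points on the line with logarithmic repulsion at inverse temperature $\beta\ge0$, the value $\beta=0$ giving an independent sample. Every perturbation of the Gaussian $\beta$-ensemble by a permutation-invariant convex energy is shown to be a 1-Lipschitz image of that ensemble. We deduce that the $k$th eigenvalue of the covariance matrix of its order statistics is at most $C/k$, and that their squared distance from their means has variance at most $C$, for an absolute constant $C$. For a $C^4$ potential $V$ with $V''\ge1$, and whenever $n\beta_n$ converges in $[0,\infty]$, we then find the limit law of every centred, bounded quadratic functional of the mean-centred quantile process. For the quadratic potential, the correlation statistic has the limit law of the Shapiro–Wilk statistic along every sequence of temperatures.

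*Keywords:* beta ensembles; contraction theorem; log-concave measures; quantile process; Shapiro–Wilk statistic; weighted Wasserstein distance

## 1. Introduction

Let $V$ be a function on $\mathbb R$ with $V''\ge1$, let $\beta=\beta_n\ge0$, and set

$$s^2=s_n^2=1+\frac{\beta(n-1)}2,\qquad \alpha_n=1-\frac1{s^2}.$$

Let $X=(X_1,\dots,X_n)$ have density proportional to

$$\exp\Big(-s^2\sum_{i}V(x_i)\Big)\prod_{i<j}(x_j-x_i)^\beta \quad\text{on }\ \mathcal C=\{x_1<\dots<x_n\}. \tag{1.1}$$

For $\beta=0$ these are the order statistics of a sample from a density proportional to $e^{-V}$. For $\beta=1,2,4$ they are the eigenvalues of an invariant random matrix, and as $\beta\to\infty$ they freeze. Let $F_n$ be their empirical distribution function and $m_n=\mathrm EF_n^{-1}$. The *quantile process* is

$$v_n(t)=s\sqrt n\,\big(F_n^{-1}(t)-m_n(t)\big),\qquad 0<t<1. \tag{1.2}$$

Thus $\|v_n\|_2^2=s^2\sum_i(X_i-\mathrm EX_i)^2$ is $ns^2$ times the squared Wasserstein distance between the observed and the expected configuration.

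For independent samples, del Barrio, Giné and Utzet (2005) determined the limit laws of weighted $L_2$ norms of the quantile process. The normal distribution belongs to the second of their four cases: the limiting process is not in $L_2$ and the squared norm diverges, but it converges after centring. This is the origin of the law

$$\sum_{k\ge3}\frac{Z_k^2-1}{k} \tag{1.3}$$

for statistics of Shapiro–Wilk type (de Wet and Venter 1972; del Barrio *et al.* 1999). Here and below, the $Z_k$ are independent standard normal variables. The existing proofs depend on independence, through exponential spacings or strong approximation. Our purpose is to show that the phenomenon, and the law (1.3) itself, persist under logarithmic repulsion of any strength.

### 1.1. Bounds for the $L_2$ norm

A central limit theorem for linear statistics does not determine the behaviour of $\|v_n\|_2^2$, whose mean may diverge. The Poincaré inequality gives only $\operatorname{var}\|v_n\|_2^2\le4\mathrm E\|v_n\|_2^2$. We remove the divergent factor, in greater generality than (1.1).

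Let $\gamma_\beta$ be the probability measure on $\mathbb R^n$ with density proportional to $e^{-|x|^2/2}\prod_{i<j}|x_i-x_j|^\beta$. Consider a probability measure

$$\nu=e^{-U}\gamma_\beta,\qquad U:\mathbb R^n\to\mathbb R\ \text{ convex and permutation-invariant}. \tag{1.4}$$

Theorem 2.3 states that $\nu$ is the image of $\gamma_\beta$ under a contraction. Let $Y$ be the increasing rearrangement of a vector with law $\nu$, and let $c_1\ge\dots\ge c_n$ be the eigenvalues of its covariance matrix. Theorem 3.2 states that

$$c_k\le\frac Ck,\qquad \mathrm E|Y-\mathrm EY|^2\le C\log n,\qquad \operatorname{var}|Y-\mathrm EY|^2\le C, \tag{1.5}$$

with one constant for all $n\ge2$, all $\beta\ge0$ and all such $U$. No smoothness is required. The vector $Y=sX$ is an example.

For $\beta=0,1,2,4$, the contraction can be obtained from the theorem of Caffarelli (2000), applied in a space of vectors or matrices. For general $\beta$ it appears to be new. We use the heat flow construction of Kim and Milman (2012), and the new ingredient is that the Dyson semigroup preserves symmetric log-concave functions.

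The idea of transferring spectral information through a contraction is that of Milman (2018). We combine it with a count of symmetric polynomials and with the results of Klartag (2023) and Klartag and Lehec (2025) on log-concave measures. For other uses of log-concavity of ordered eigenvalues, see Johnston (2026). Logarithmic variance bounds were known at fixed $\beta$ for Gaussian or analytic potentials (Najnudel and Virág 2021; Bourgade *et al.* 2022).

### 1.2. Limit laws and tests of fit

For the limit theorems we assume

$$V\in C^4(\mathbb R),\qquad V''\ge1,\qquad \alpha_n\to\alpha\in[0,1]. \tag{H}$$

The last condition means that $n\beta_n$ converges in $[0,\infty]$. Let $\mu=\rho\,dx$ be the probability measure minimizing

$$\int V\,d\mu+(1-\alpha)\int\rho\log\rho\,dx-\alpha\iint\log|x-y|\,d\mu(x)\,d\mu(y).$$

Write $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues in $L_2(\mu)$ of the form

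$$\mathcal Q(g,g)=\int V''g^2\,d\mu+(1-\alpha)\int g'^2\,d\mu+\alpha\iint g[x,y]^2\,d\mu(x)\,d\mu(y). \tag{1.6}$$

Under (H), Theorem 4.5 gives

$$\|v_n\|_2^2-\mathrm E\|v_n\|_2^2\to_d\sum_{k\ge1}\frac{Z_k^2-1}{\lambda_k}, \tag{1.7}$$

and the corresponding result for every bounded weight. One statement therefore covers three regimes.

*Regime 1: $n\beta_n\to0$.* The limit is that for independent samples.

*Regime 2: $n\beta_n\to c\in(0,\infty)$.* Entropy and repulsion both contribute to (1.6).

*Regime 3: $n\beta_n\to\infty$.* The entropy term disappears. This includes every fixed $\beta>0$, and also $\beta_n\to\infty$ at any speed.

For $V(x)=x^2/2$, the measure $\mu$ runs from the normal law to the semicircle law as $\alpha$ runs from 0 to 1, but $\lambda_k=k$ throughout. Consequently the correlation test has the null limit (1.3) for every sequence $\beta_n$ (Corollary 5.2). The covariance eigenvalues $1/k$ were known at the two ends of this range: see Stephens (1975) for normal order statistics, and Dumitriu and Edelman (2005) and Andraus and Voit (2019) for $\beta=\infty$.

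The closest predecessors of (1.7) for dependent points are on the circle, where the statistic has an exact Fourier expansion. Bao and He (2022) and Borda (2023) treat the classical compact groups, and Aguirre *et al.* (2021) treat pair statistics of the circular $\beta$-ensemble at fixed $\beta$. On the line, Bao and He (2022) obtain a limit law for a smoothed Cramér–von Mises statistic of Wigner matrices.

Gaussian limits for smooth linear statistics are well known (Johansson 1998; Nakano and Trinh 2018; Lambert *et al.* 2019; Hardy and Lambert 2021; Dworaczek Guera and Memin 2024). Our Lemma 4.3 follows the integration by parts method of that literature.

We always centre at expected order statistics, and our weights are bounded. We do not treat the heavier tails that produce the third and fourth cases of del Barrio, Giné and Utzet.

Section 2 constructs the contraction and Section 3 proves (1.5). Section 4 contains the limit theorem, which Section 5 applies to tests of fit.

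## 2. Reduction to the Gaussian ensemble by a contraction

Fix $n\ge2$ and $\beta\ge0$. A function is called *symmetric* if it is invariant under permutations of the coordinates. We write $x^\uparrow$ for the increasing rearrangement of $x$. Put

$$L=L_0+\beta D,\qquad L_0=\Delta-x\cdot\nabla,\qquad D=\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}.$$

Let $\mathcal P_d$ be the space of symmetric polynomials of degree at most $d$. Both $L_0$ and $D$ preserve $\mathcal P_d$, and $L+d$ maps $\mathcal P_d$ into $\mathcal P_{d-1}$. The gradient of a symmetric polynomial $p$ is tangent to the walls of $\mathcal C$. Integration by parts therefore gives

$$\int\langle\nabla f,\nabla p\rangle\,d\gamma_\beta=-\int fLp\,d\gamma_\beta$$

when $f$ is symmetric and either polynomial or Lipschitz. It follows that $L=-d$ on $\mathcal P_d\ominus\mathcal P_{d-1}$.

These spaces span the symmetric part of $L_2(\gamma_\beta)$, because $\gamma_\beta$ has Gaussian tails. If $f_d$ are the corresponding components of a symmetric Lipschitz function $f$, Bessel's inequality for the gradients yields

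$$\sum_d d\,\|f_d\|_{L_2(\gamma_\beta)}^2\le\int|\nabla f|^2\,d\gamma_\beta. \tag{2.1}$$

We use the following properties of the generalized Mehler kernel (Baker and Forrester 1997; Rösler 1998). It defines a Markov semigroup $P_t$ on symmetric functions, reversible for $\gamma_\beta$ and equal to $e^{tL}$ on each $\mathcal P_d$. Its transition measures have Gaussian tails. If $f$ is bounded, continuous, symmetric and positive, then $P_tf(x)$ is positive and smooth on $(0,\infty)\times\mathbb R^n$, and $\partial_tP_tf=LP_tf$. In terms of Rösler's heat semigroup with multiplicity $\beta/2$, $P_tf(x)$ is the solution at time $(1-e^{-2t})/2$ and position $e^{-t}x$.

We first examine the flow $\Phi_t$ generated by $D$ on $\mathcal C$, namely

$$\dot x_i=\sum_{j\ne i}\frac1{x_i-x_j}.$$

Along this flow $|x|^2$ grows linearly and $\prod_{i<j}(x_j-x_i)$ increases, so the solution stays in $\mathcal C$ for all $t\ge0$. As the gradient flow of a convex function, $\Phi_t$ is 1-Lipschitz. Extend it to $\overline{\mathcal C}$ by continuity, and to $\mathbb R^n$ by $\Phi_t(x)=\Phi_t(x^\uparrow)$.

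**Lemma 2.1.** *If $u:\mathbb R^n\to\mathbb R$ is symmetric and convex, then so is $u\circ\Phi_t$.*

**Proof.** For $x\in\overline{\mathcal C}$ let $S_k(x)=\sum_{i>k}x_i$. Write $z\preceq y$ if $S_0(z)=S_0(y)$ and $S_k(z)\le S_k(y)$ for $1\le k<n$. This is majorization: equivalently, $z$ is a convex combination of permutations of $y$. We claim that

$$z\preceq\tfrac12(x+y)\quad\Longrightarrow\quad\Phi_tz\preceq\tfrac12(\Phi_tx+\Phi_ty). \tag{2.2}$$

By adding a small multiple of $(1,\dots,n)$ to the three vectors, we may suppose that they lie in $\mathcal C$.

Along the flow, $S_0$ is constant and

$$\frac d{dt}S_k=b_k(x):=\sum_{j\le k<i}\frac1{x_i-x_j}.$$

The function $b_k$ is convex on the set where all its denominators are positive. It is invariant under permutations of the first $k$ coordinates and of the last $n-k$ coordinates. Put

$$z_t=\Phi_tz,\qquad w_t=\tfrac12(\Phi_tx+\Phi_ty),\qquad \delta(t)=\max_{0\le k<n}\big(S_k(z_t)-S_k(w_t)\big)\ge0.$$

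By convexity, $\frac d{dt}S_k(w_t)\ge b_k(w_t)$.

Suppose that the maximum defining $\delta(t)$ is attained at some $k\ge1$. Form $w'$ from $w_t$ by lowering its first coordinate by $\delta(t)$ and raising its last by $\delta(t)$. Then $z_t\preceq w'$ and $S_k(z_t)=S_k(w')$. Majorization therefore holds separately for the first $k$ and for the last $n-k$ coordinates. Hence

$$b_k(z_t)\le b_k(w')\le b_k(w_t).$$

Every function attaining the maximum thus has non-positive derivative, so $\delta$ is non-increasing. Since $\delta(0)=0$, (2.2) follows.

For arbitrary $x,y\in\mathbb R^n$ we have $(\frac12(x+y))^\uparrow\preceq\frac12(x^\uparrow+y^\uparrow)$. A symmetric convex function is increasing for $\preceq$. By (2.2), the continuous function $u\circ\Phi_t$ is midpoint convex, and hence convex. □

**Proposition 2.2.** *If $f$ is positive, bounded, symmetric and log-concave, then so is $P_tf$.*

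**Proof.** Let $P_t^0$ be the Ornstein–Uhlenbeck semigroup, and consider the Markov operator $R_hf=P_h^0(f\circ\Phi_{\beta h})$. It preserves the stated class of functions, by Lemma 2.1 and Prékopa's theorem.

On the finite-dimensional space $\mathcal P_d$ it acts as $e^{hL_0}e^{h\beta D}$. The Lie product formula gives $R_{t/N}^Np(x)\to P_tp(x)$ for every symmetric polynomial $p$. Thus all moments of the symmetrized transition measures converge. The limit is determined by its moments, so these measures converge weakly. Consequently $R_{t/N}^Nf\to P_tf$ pointwise. □

**Theorem 2.3.** *For every $\beta\ge0$ and every $\nu$ as in (1.4), there is a 1-Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ which carries $\gamma_\beta$ to $\nu$, commutes with permutations and maps $\overline{\mathcal C}$ into itself.*

**Proof.** Suppose first that $f=e^{-U}$ is bounded. Put $u_t=-\log P_tf$ and $\nu_t=(P_tf)\gamma_\beta$. In $\mathcal C$, the Lebesgue density $p_t$ of $\nu_t$ satisfies

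$$\partial_tp_t+\operatorname{div}(p_t\nabla u_t)=0. \tag{2.3}$$

Let $T_N$ be the flow of $\dot x(r)=-\nabla u_{N-r}(x(r))$ from $r=0$ to $r=N-1/N$. By Proposition 2.2 each $u_t$ is convex. Hence distances between solutions do not increase. Moreover, $\frac d{dr}|x|^2\le2|x|\,|\nabla u_{N-r}(0)|$, so solutions do not explode.

The vector field is smooth and commutes with permutations. The walls are therefore invariant, and $T_N\mathcal C\subset\mathcal C$. By (2.3) and Liouville's formula, $T_N$ carries the restriction of $\nu_N$ to $\mathcal C$ to the restriction of $\nu_{1/N}$ to $T_N\mathcal C$. Both measures give mass $1/n!$ to $\mathcal C$, so $T_N$ carries $\nu_N$ to $\nu_{1/N}$.

The spectral decomposition shows that $\nu_N\to\gamma_\beta$ and $\nu_{1/N}\to\nu$ in total variation. Tightness implies that $T_N(0)$ is bounded. Any locally uniform limit of a subsequence of $T_N$ has the required properties.

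For general $U$, apply this to $U+\varepsilon|x|^2$, normalized, and take another such limit as $\varepsilon\to0$. □

**Remark 2.1.** Comparing $x$ with the vector obtained by exchanging $x_i$ and $x_j$ gives $|T_i(x)-T_j(x)|\le|x_i-x_j|$. Thus, in a single coupling, all the spacings under $\nu$ are at most the corresponding Gaussian spacings.

## 3. Covariance of the order statistics and variance of quadratic forms

The density of $Y$ is $e^{-|x|^2/2}$ times a log-concave function on the convex set $\mathcal C$. It therefore satisfies the Poincaré and logarithmic Sobolev inequalities (Bobkov and Ledoux 2000):

$$\operatorname{var}f(Y)\le\mathrm E|\nabla f(Y)|^2,\qquad \operatorname{Ent}f^2(Y)\le2\mathrm E|\nabla f(Y)|^2. \tag{3.1}$$

In particular, $c_1\le1$.

We also need two facts about a log-concave vector $\xi$ in $\mathbb R^k$ with density $p$ and covariance matrix $\Sigma$. For an absolute constant $C_0$,

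$$\|p\|_\infty\le C_0^k(\det\Sigma)^{-1/2}, \tag{3.2}$$

$$\operatorname{var}f(\xi)\le C_0\log(k+1)\,\|\Sigma\|\,\mathrm E|\nabla f(\xi)|^2. \tag{3.3}$$

The first is the slicing theorem (Klartag and Lehec 2025). The second is due to Klartag (2023).

**Lemma 3.1.** *Let $\xi$ be a centred log-concave vector whose $k$th largest covariance eigenvalue is at most $\min(\varepsilon,A/k)$ for every $k$. For every symmetric matrix $B$,*

$$\operatorname{var}\langle\xi,B\xi\rangle\le C_A\|B\|^2\sqrt\varepsilon .$$

**Proof.** Write $B=B_+-B_-$ and pass to the vectors $B_\pm^{1/2}\xi$. It then suffices to consider $B=I$.

Let $\xi^{(j)}$ be the projection of $\xi$ on the principal axes with indices $2^j\le k<2^{j+1}$. It is log-concave, and its covariance has norm at most

$$a_j=\min(\varepsilon,A2^{-j})\le\varepsilon^{1/4}(A2^{-j})^{3/4}.$$

By (3.3), $\operatorname{var}|\xi^{(j)}|^2\le C(j+1)2^ja_j^2$. The sum of the standard deviations is at most $C_A\varepsilon^{1/4}\sum_{j\ge0}\sqrt{j+1}\,2^{-j/4}$. □

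**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $n\ge2$, $\beta\ge0$ and $\nu$ as in (1.4),*

$$c_k\le C/k,\qquad 1\le k\le n.$$

*Consequently $\mathrm E|Y-\mathrm EY|^2\le C\log n$ and, for every symmetric matrix $B$,*

$$\operatorname{var}\langle Y-\mathrm EY,B(Y-\mathrm EY)\rangle\le C\|B\|^2 .$$

**Proof.** By Lemma 3.1, only the first assertion needs proof. We show that a large value of $c_k$ would produce more symmetric functions of small energy than (2.1) allows.

Let $\Theta(x)\in\mathbb R^k$ be the coordinates of $T(x^\uparrow)-\mathrm EY$ along the first $k$ principal axes of $Y$. By Theorem 2.3, $\Theta$ is symmetric and 1-Lipschitz. Its law under $\gamma_\beta$ is log-concave, with covariance $\operatorname{diag}(c_1,\dots,c_k)$.

Set $h^2=c_k/(2\pi e^4C_0^2)$ and

$$K(x,y)=\exp\big(-|\Theta(x)-\Theta(y)|^2/(2h^2)\big).$$

By (3.2),

$$\sup_x\int K(x,y)\,d\gamma_\beta(y)\le C_0^kc_k^{-k/2}(2\pi h^2)^{k/2}=e^{-2k}. \tag{3.4}$$

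Let $\zeta\sim N(0,h^{-2}I_k)$ and $g_\zeta=e^{i\langle\zeta,\Theta\rangle}$. Then $|g_\zeta|=1$ and $|\nabla g_\zeta|\le|\zeta|$. Put $N=2k/h^2$, and let $\Pi$ be the orthogonal projection on $\mathcal P_{\lfloor N\rfloor}$. By (2.1),

$$\mathrm E_\zeta\|\Pi g_\zeta\|^2\ge1-\mathrm E|\zeta|^2/N=\tfrac12 .$$

On the other hand, if $p$ is real and has norm one in $L_2(\gamma_\beta)$, then (3.4) gives

$$\mathrm E_\zeta|\langle g_\zeta,p\rangle|^2=\iint p(x)p(y)K(x,y)\,d\gamma_\beta(x)\,d\gamma_\beta(y)\le e^{-2k}.$$

Summing over an orthonormal basis of $\mathcal P_{\lfloor N\rfloor}$, we obtain

$$\dim\mathcal P_{\lfloor N\rfloor}\ge\tfrac12e^{2k}\ge e^k.$$

Symmetric monomials are indexed by partitions. Hence, for every $t>0$,

$$\dim\mathcal P_{\lfloor N\rfloor}\le e^{tN}\prod_{j\ge1}(1-e^{-tj})^{-1}\le\exp\Big(tN+\frac{\pi^2}{6t}\Big).$$

Optimizing in $t$ gives $k\le\pi\sqrt{2N/3}$. That is, $h^2\le4\pi^2/(3k)$, as required. □

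## 4. Convergence in law of weighted $L_2$ functionals

Assume (H) from now on. Theorem 3.2 and (3.1) apply to $Y=sX$, with $U(x)=\sum_i(s^2V(x_i/s)-x_i^2/2)$ up to a constant. Thus the covariance operator $\Gamma_n$ of $v_n$ in $L_2(0,1)$ has norm at most one, and its $k$th eigenvalue is at most $C/k$.

### 4.1. The equilibrium measure and the limiting covariance

For $g\in C_c^2(\mathbb R)$ define

$$A_g=s\sqrt n\Big(\frac1n\sum_i\big(V'g-(1-\alpha_n)g'\big)(X_i)-\frac{\alpha_n}{n(n-1)}\sum_{i\ne j}g[X_i,X_j]\Big).$$

The field $(g(x_i))_i$ is tangent to the walls of $\mathcal C$. Integration by parts along it gives

$$\mathrm E[A_g\Psi(X)]=\frac1{s\sqrt n}\,\mathrm E\sum_ig(X_i)\,\partial_i\Psi(X) \tag{4.1}$$

for bounded $C^1$ functions $\Psi$ with bounded gradient.

Write $\mathcal Sf(x)=\mathrm{p.v.}\int f(y)(x-y)^{-1}dy$. For $\alpha=1$ we use the following classical facts about convex potentials (Saff and Totik 1997, Chapters III and IV; Pastur and Shcherbina 2011, Chapter 11). The support of $\mu$ is an interval $[a_-,a_+]$, on which $2\mathcal S\rho=V'$ and

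$$\rho(x)=\psi(x)\sqrt{(x-a_-)(a_+-x)},\qquad \psi(x)=\frac1{2\pi^2}\int_{a_-}^{a_+}\frac{V'[x,y]\,dy}{\sqrt{(y-a_-)(a_+-y)}}. \tag{4.2}$$

Under (H), $\psi$ is $C^2$ and $\psi\ge1/(2\pi)$. Further, let $x^*\in\mathcal C$ minimize

$$\sum_iV(x_i)-\frac2{n-1}\sum_{i<j}\log(x_j-x_i).$$

These weighted Fekete points stay in a fixed compact set, and their empirical measures converge to $\mu$.

Let $F$ be the distribution function of $\mu$.

**Lemma 4.1.** *In $L_2(0,1)$, $m_n\to F^{-1}$, and $F_n^{-1}\to F^{-1}$ in probability. For $g\in C_c^1(\mathbb R)$,*

$$\int V'g\,d\mu=(1-\alpha)\int g'\,d\mu+\alpha\iint g[x,y]\,d\mu(x)\,d\mu(y). \tag{4.3}$$

*If $\alpha<1$, then $\rho$ is bounded, strictly positive and locally in the Sobolev space $H^1$, and it has Gaussian tails.*

**Proof.** Let $x_0$ minimize $V$. Apply $\mathrm EA_g=0$ to smooth truncations of $x-x_0$ and then of $(x-x_0)^3$. Since $(x-x_0)V'(x)\ge(x-x_0)^2$, this bounds the second and then the fourth moment of the mean empirical measure.

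The monotone functions $m_n$ are therefore relatively compact in $L_2$. By Theorem 3.2, $\mathrm E\|F_n^{-1}-m_n\|_2^2\le C(\log n)/n$. Thus every limit point of $m_n$ is the quantile function of a solution of (4.3). It remains to identify that solution, which for the moment we also call $\mu$.

Suppose $\alpha<1$. The right-hand side of (4.3) equals $\int g'\,d\kappa$, where $\kappa=(1-\alpha)\mu+\alpha\mu^*$, and $\mu^*$ is the law of a uniform point between two independent $\mu$-distributed points. Hence $\kappa'=-V'\mu$ in the sense of distributions. It follows that $\kappa$ has a locally bounded unimodal density, so $\mu$ has a bounded density $\rho$.

Now $\mathcal S\rho\in L_2(\mathbb R)$, and (4.3) becomes

$$(1-\alpha)\rho'=(2\alpha\mathcal S\rho-V')\rho .$$

Solving this linear equation and using $|\int_0^x\mathcal S\rho|\le C|x|^{1/2}$ gives the stated properties of $\rho$. It also gives

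$$(1-\alpha)\log\rho+V-2\alpha\log|\cdot|*\rho=\text{constant}.$$

This is the Euler equation of the convex functional in Section 1.2. Two solutions $\rho,\tilde\rho$ satisfy

$$(1-\alpha)\int(\rho-\tilde\rho)\log\frac\rho{\tilde\rho}=2\alpha\iint\log|x-y|\,(\rho-\tilde\rho)(x)(\rho-\tilde\rho)(y)\,dx\,dy\le0,$$

so they coincide.

Suppose $\alpha=1$, and write (1.1) as $e^{-\mathcal H}$. For large $n$ we have $\beta>0$, so the density vanishes on the walls and $\mathrm E\langle\nabla\mathcal H(X),X-x^*\rangle=n$. Also $\partial_i\mathcal H(x^*)=V'(x_i^*)=O(1)$. Since $\mathcal H''\ge s^2I$,

$$s^2\mathrm E|X-x^*|^2\le n+C\sqrt n\,(\mathrm E|X-x^*|^2)^{1/2}.$$

As $s\to\infty$, we get $\mathrm E|X-x^*|^2=o(n)$. The limit is therefore that of the Fekete points. □

For $g\in C_c^2(\mathbb R)$ put

$$\mathcal Kg(x)=(V'g)'(x)-(1-\alpha)g''(x)-2\alpha\int\partial_xg[x,y]\,d\mu(y). \tag{4.4}$$

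This function is bounded and continuous. Apply (4.3) to $hg'$, and use the identity

$$\big(h(x)\partial_x+h(y)\partial_y\big)g[x,y]=(hg')[x,y]-h[x,y]\,g[x,y].$$

For $h\in C_c^1(\mathbb R)$, this gives

$$\langle h,\mathcal Kg\rangle_{L_2(\mu)}=\mathcal Q(h,g). \tag{4.5}$$

In particular, $\mathcal K$ is symmetric and $\mathcal K\ge1$.

**Lemma 4.2.** *The range of $\mathcal K$ is dense in $L_2(\mu)$.*

**Proof.** We have $\int g[x,y]\,d\mu(y)=g\mathcal S\rho-\mathcal S(g\rho)$.

If $\alpha=1$, it follows that $\mathcal Kg=2(\mathcal S(g\rho))'$ on $(a_-,a_+)$. Take $g=p/\psi$ near this interval, where $p$ is a polynomial of degree $d$. By (4.2), $\mathcal S(g\rho)$ is a polynomial of degree exactly $d+1$ on the interval. Hence the range contains all polynomials.

Let $\alpha<1$, and let $h\in L_2(\mu)$ be orthogonal to the range. Then $h\rho\in L_2(\mathbb R)$ and

$$(1-\alpha)\int h\rho\,g''=\int h\rho\,\big(V'g-2\alpha g\mathcal S\rho+2\alpha\mathcal S(g\rho)\big)'.$$

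Both $\rho$ and $\mathcal S\rho$ are locally in $H^1$. For $g$ supported in a fixed compact interval, the right-hand side is therefore bounded by $C\|g\|_{H^1}$. Thus $h\rho$, and hence $h$, is locally in $H^1$.

By approximation, (4.5) now gives $\mathcal Q(h,g)=0$ for all compactly supported $g\in H^1$. In this approximation, the double integral is controlled near the diagonal by local $H^1$ norms, and elsewhere by $L_2(\mu)$ norms.

Take $g=\chi^2h$ with $\chi\in C_c^\infty$. Expanding the products gives

$$\int\chi^2h^2\,d\mu\le\mathcal Q(\chi h,\chi h)=(1-\alpha)\int h^2\chi'^2\,d\mu+\alpha\iint h(x)h(y)\chi[x,y]^2\,d\mu\,d\mu\le\|\chi'\|_\infty^2\int h^2\,d\mu .$$

Letting $\chi\to1$ with $\|\chi'\|_\infty\to0$ shows that $h=0$. □

It follows that the closure of $\mathcal K$ is self-adjoint and has a bounded inverse $\Gamma$. We identify $L_2(\mu)$ with $L_2(0,1)$ through $g\mapsto g\circ F^{-1}$.

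### 4.2. Linear functionals

**Lemma 4.3.** *For every $h\in L_2(0,1)$, $\langle v_n,h\rangle\to_dN(0,\langle h,\Gamma h\rangle)$, and the variances converge.*

**Proof.** Since $\|\Gamma_n\|\le1$, Lemma 4.2 reduces the proof to $h=\mathcal Kg$ with $g\in C_c^2$. Write $\partial_iA_g=sn^{-1/2}k_{n,i}$. The function $\partial_xg[x,y]$ is bounded and uniformly continuous. Hence the $k_{n,i}$ are uniformly bounded and, by Lemma 4.1,

$$\max_i|k_{n,i}-\mathcal Kg(X_i)|\to0\quad\text{in probability}.$$

Consequently $n^{-1}\sum_ig(X_i)k_{n,i}$ converges in $L_1$ to $\tau^2=\langle g,\mathcal Kg\rangle=\langle h,\Gamma h\rangle$.

Taking $\Psi=A_g$ in (4.1) gives $\mathrm EA_g^2\to\tau^2$. Taking $\Psi=e^{itA_g}$ shows that the characteristic function of $A_g$ satisfies

$$\varphi_n'(t)=-\tau^2t\varphi_n(t)+o(1)$$

locally uniformly. So $A_g\to_dN(0,\tau^2)$. Finally, by (3.1) and Lemma 4.1,

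$$\mathrm E\big(A_g-\langle v_n,h\rangle\big)^2\le\mathrm E\int_0^1\big(k_{n,\lceil nt\rceil}-\mathcal Kg(F^{-1}(t))\big)^2dt\to0. \tag{4.6}$$

□

Theorem 3.2 limits the number of directions with large variance, but does not locate them. The next lemma shows that they cannot escape into rapid oscillations or into the extreme observations. Its proof uses the Bochner method, in the form employed by Cordero-Erausquin *et al.* (2004).

**Lemma 4.4.** *If $\|h_n\|_2\le1$ and $h_n\to0$ weakly in $L_2(0,1)$, then $\mathrm E\langle v_n,h_n\rangle^2\to0$.*

**Proof.** Put $b_i=\sqrt n\int_{(i-1)/n}^{i/n}h_n$. Then $|b|\le1$, and the variable of interest is $\ell=s\langle b,X-\mathrm EX\rangle$. The primitives of $h_n$ tend to zero uniformly, so

$$\max_{p\le q}\Big|\sum_{i=p}^qb_i\Big|=o(\sqrt n). \tag{4.7}$$

*Step 1: a vector field representing the variance.* In (1.1), replace $x_j-x_i$ by $d_{ij}=|x_i-x_j|+\varepsilon_n$. Choose $\varepsilon_n\in(0,1/n)$ so small that the law of $X$ changes by at most $1/n$ in total variation, and the variance of $\ell$ by at most $1/n$. We work with this law for the rest of the proof, and centre $\ell$ accordingly. The inequalities (3.1) and the convergence of $F_n$ remain valid.

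Extend the density symmetrically to $\mathbb R^n$ and write it as $e^{-\mathcal H}$. Now $\mathcal H$ is locally Lipschitz. Extend $\ell$ symmetrically as well, and let

$$\mathcal L=s^{-2}(\Delta-\nabla\mathcal H\cdot\nabla).$$

The set $\mathcal LC_c^\infty$ is dense among centred square-integrable functions. Indeed, a function $f$ orthogonal to it is locally in $H^1$ by elliptic regularity, and satisfies $\mathrm E|\nabla(\chi f)|^2=\mathrm Ef^2|\nabla\chi|^2$ for cut-off functions $\chi$. Hence $f$ is constant.

Averaging over permutations, choose a symmetric $R\in C_c^\infty$ with $\mathrm E(\ell+\mathcal LR)^2\le n^{-2}$. Put $\omega=s^{-1}\nabla R$. Integration by parts gives

$$\mathrm E\ell^2=\mathrm E\langle b,\omega(X)\rangle+O(1/n). \tag{4.8}$$

Since $\mathrm E(\mathcal LR)^2\le4$, Bochner's identity gives

$$\mathrm E\Big[|\omega|^2+(1-\alpha_n)\sum_{i,j}(\partial_j\omega_i)^2+\frac{\alpha_n}{n-1}\sum_{i\ne j}\frac{(\omega_i-\omega_j)^2}{d_{ij}^2}\Big]\le4. \tag{4.9}$$

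The singular part of $\mathcal H''$ on $\{x_i=x_j\}$ makes no contribution, because $\omega_i=\omega_j$ there. By (4.9) and the logarithmic Sobolev inequality, the variables $|\omega|^2$ are uniformly integrable.

*Step 2: the extreme observations.* Fix $c\in\mathbb R$ and $\eta>0$. Let $g$ be smooth and non-decreasing, with $g=0$ on $(-\infty,c+\eta]$ and $g=1$ on $[c+2\eta,\infty)$. Integration by parts along the field $G_i=g(x_i)\omega_i^2$ yields

$$\mathrm E\sum_iV'(X_i)G_i=(1-\alpha_n)\mathrm E\sum_i\partial_iG_i+\frac{2\alpha_n}{n-1}\mathrm E\sum_{i>j}\frac{G_i-G_j}{d_{ij}}.$$

If $X_j\le c$ then $G_j=0$. For the remaining pairs, both points exceed $c$, and we use

$$|G_i-G_j|\le\|g'\|_\infty d_{ij}\,\omega_i^2+|\omega_i-\omega_j|(|\omega_i|+|\omega_j|).$$

Let $p_n=1-F_n(c)$. Cauchy–Schwarz and (4.9) give

$$\mathrm E\sum_iG_i\Big(V'(X_i)-\frac{2\alpha_n}{n-1}\sum_{j:X_j\le c}\frac1{X_i-X_j}\Big)\le C_\eta\big(1-\alpha_n+\mathrm E[p_n|\omega|^2]\big)^{1/2}. \tag{4.10}$$

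Only indices with $X_i>c+\eta$ enter the left-hand side, and $C_\eta$ does not depend on $c$.

If $\alpha<1$, take $\eta=1$. The factor multiplying $G_i$ is at least $V'(c)-2$. Therefore $\mathrm E\sum_iG_i$ is uniformly small when $c$ is large.

If $\alpha=1$, take $c=a_+$. Then $p_n\to0$ in probability, so the right-hand side of (4.10) tends to zero by uniform integrability. The interaction term on the left is bounded by $2/\eta$. Uniformly for $X_i\ge a_++\eta$, it differs by $o_P(1)$ from

$$2\mathcal S\rho(X_i)\le2\mathcal S\rho(a_+)=V'(a_+)\le V'(X_i)-\eta .$$

Using uniform integrability again, we obtain $\mathrm E\sum_iG_i\to0$.

The left tail is handled in the same way. We have shown that, for each $\delta>0$,

$$\limsup_n\mathrm E\sum_i\omega_i^2\,1\{X_i\notin I\}\le\delta^2, \tag{4.11}$$

where $I$ is a sufficiently large compact interval if $\alpha<1$, and any compact interval containing $[a_-,a_+]$ in its interior if $\alpha=1$.

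*Step 3: oscillations.* Partition $I$ into intervals $J$ of equal length $r$. We claim that, for large $n$,

$$\mathrm E\sum_J\sum_{i,j:\,X_i,X_j\in J}(\omega_i-\omega_j)^2\le Cnr^2, \tag{4.12}$$

where $C$ depends only on $V$ and on a compact set containing $I$.

Put $\theta=\beta(n-1)$. If $\theta>1/2$, then $\alpha_n>1/5$, and (4.12) follows from the last term of (4.9).

Suppose $\theta\le1/2$, so that $1-\alpha_n\ge4/5$. The sum in (4.12) is symmetric, so we may use unordered coordinates. The conditional density of $x_i$ given the other coordinates is proportional to

$$q(x)=e^{-s^2V(x)}\prod_{j\ne i}(|x-x_j|+\varepsilon_n)^\beta .$$

Uniformly in $y$ and in $\theta\le1/2$,

$$\int_J(|x-y|+\varepsilon_n)^\theta\,dx\int_J(|x-y|+\varepsilon_n)^{-\theta}\,dx\le Cr^2 .$$

Hölder's inequality with $n-1$ factors therefore gives $\int_Jq\int_Jq^{-1}\le Cr^2$.

If $x_j\in J$, the function $\omega_i-\omega_j$ of $x_i$ vanishes at the point $x_j$ of $J$. By Cauchy–Schwarz,

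$$\int_J(\omega_i-\omega_j)^2q\,dx_i\le Cr^2\int_J(\partial_i\omega_i-\partial_i\omega_j)^2q\,dx_i .$$

Integrate over the other coordinates and sum over $i,j,J$. The second term of (4.9) then gives (4.12).

*Step 4: conclusion.* Let $N_J$ be the number of points in $J$, and let $\bar\omega_J$ be the average of the corresponding $\omega_i$. With probability tending to one, $N_J\ge n\mu(J)/2$ for every $J$. The complementary event contributes $o(1)$ to (4.8).

On this event, $|\bar\omega_J|\le|\omega|/\sqrt{N_J}$. Provided every $\mu(J)$ is positive, (4.7) shows that the contribution of $\sum_J\bar\omega_J\sum_{X_i\in J}b_i$ to (4.8) tends to zero. Also,

$$\sum_{X_i\in J}(\omega_i-\bar\omega_J)^2=\frac1{2N_J}\sum_{X_i,X_j\in J}(\omega_i-\omega_j)^2 .$$

Combining (4.8), (4.11) and (4.12), we find

$$\limsup_n\mathrm E\ell^2\le\delta+\frac{Cr}{\min_J\mu(J)^{1/2}}.$$

If $\alpha<1$, keep $I$ fixed. Then $\mu(J)\ge c_Ir$ by Lemma 4.1. If $\alpha=1$, take $I=[a_--r/2,\,a_++r/2]$, with $(a_+-a_-)/r$ an integer. Then $\mu(J)\ge cr^{3/2}$ by (4.2). In both cases, let $r\to0$ and then $\delta\to0$. □

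### 4.3. Shift convergence of quadratic functionals

By Lemma 4.3, $\Gamma_n\to\Gamma$ weakly. The min–max principle and Theorem 3.2 show that $\Gamma$ is compact, with $k$th eigenvalue at most $C/k$. Let $\{e_k\}$ be an orthonormal basis with $\Gamma e_k=\lambda_k^{-1}e_k$. These $\lambda_k$ are the eigenvalues of (1.6), and $\lambda_k\ge k/C$.

For a bounded self-adjoint operator $B$ on $L_2(0,1)$, define

$$\Xi(B)=\sum_{k,l}\frac{\langle e_k,Be_l\rangle}{\sqrt{\lambda_k\lambda_l}}\,(Z_kZ_l-\delta_{kl}). \tag{4.13}$$

The series converges in mean square, since

$$\sum_{k,l}\frac{\langle e_k,Be_l\rangle^2}{\lambda_k\lambda_l}\le\|B\|^2\sum_k\lambda_k^{-2}<\infty .$$

**Theorem 4.5.** *Assume (H). For every bounded self-adjoint operator $B$ on $L_2(0,1)$,*

$$\langle v_n,Bv_n\rangle-\mathrm E\langle v_n,Bv_n\rangle\to_d\Xi(B).$$

*This holds jointly with $\langle v_n,h\rangle\to_d\sum_k\lambda_k^{-1/2}\langle h,e_k\rangle Z_k$ for any finite collection of $h\in L_2(0,1)$. In particular, it applies to $\int_0^1v_n^2w$ for every bounded measurable weight $w$, and (1.7) holds.*

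**Proof.** Let $\Pi_K$ be the projection on the span of $e_1,\dots,e_K$, and let $\Pi_K^\perp=I-\Pi_K$. We have

$$\lim_{K\to\infty}\limsup_{n\to\infty}\|\Pi_K^\perp\Gamma_n\Pi_K^\perp\|=0. \tag{4.14}$$

Otherwise there would be $n_K\uparrow\infty$ and unit vectors $h_K\perp e_1,\dots,e_K$ for which $\mathrm E\langle v_{n_K},h_K\rangle^2$ stays away from zero. Since $h_K\to0$ weakly, this contradicts Lemma 4.4.

Now write

$$\langle v_n,Bv_n\rangle=\langle\Pi_Kv_n,B\Pi_Kv_n\rangle+2\sum_{k\le K}\langle v_n,e_k\rangle\langle v_n,\Pi_K^\perp Be_k\rangle+\langle\Pi_K^\perp v_n,B\Pi_K^\perp v_n\rangle .$$

The first two terms form a quadratic polynomial in finitely many fixed linear functionals. By Lemma 4.3 and the Cramér–Wold device, they converge in law, and their means converge. After centring, their limit is the part of (4.13) with $\min(k,l)\le K$. This tends to $\Xi(B)$ in mean square as $K\to\infty$.

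The vector $\Pi_K^\perp v_n$ is centred and log-concave, being a linear image of $Y-\mathrm EY$. Its $k$th covariance eigenvalue is at most

$$\min\big(\|\Pi_K^\perp\Gamma_n\Pi_K^\perp\|,\,C/k\big).$$

By Lemma 3.1 and (4.14), the variance of the third term vanishes on letting $n\to\infty$ and then $K\to\infty$. This proves the convergence. Further linear functionals can be included in the finite-dimensional step, which gives the joint statement. □

## 5. Weighted Wasserstein tests of fit

Suppose the observed configuration is to be compared with the model (1.1), up to an unknown location and scale. Let $w\ge0$ be bounded and measurable, with $\int_0^1w>0$. Write

$$\|f\|_w^2=\int_0^1f^2w,\qquad \sigma_w(f)=\inf_{a\in\mathbb R}\|f-a\|_w .$$

The weighted Wasserstein statistic based on expected order statistics is

$$\mathcal R_n^w=\frac{\inf_{a,b\in\mathbb R}\|F_n^{-1}-a-bm_n\|_w^2}{\sigma_w^2(F_n^{-1})}.$$

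It is invariant under changes of location and scale. For $w\equiv1$ it equals $1-r_n^2$, where $r_n$ is the correlation coefficient between $(X_i)$ and $(\mathrm EX_i)$. For normal samples, $r_n^2$ is the Shapiro–Francia (1972) form of the Shapiro–Wilk statistic.

Let $P^{(n)}$ and $P$ be the orthogonal projections of $L_2(0,1)$ on the spans of $\{\sqrt w,\sqrt w\,m_n\}$ and $\{\sqrt w,\sqrt w\,F^{-1}\}$, respectively. Put

$$B_n=\sqrt w\,(I-P^{(n)})\sqrt w,\qquad B=\sqrt w\,(I-P)\sqrt w .$$

**Theorem 5.1.** *Assume (H), and let $w$ be as above.*

(i) *Under the model (1.1),*

$$ns^2\sigma_w^2(m_n)\,\mathcal R_n^w-\mathrm E\langle v_n,B_nv_n\rangle\to_d\Xi(B). \tag{5.1}$$

(ii) *Let $\phi\in C^1(\mathbb R)$ have bounded derivative. Suppose the data follow (1.1) with potential $V+\phi/(s\sqrt n)$, while $m_n$ and the centring in (5.1) are computed under $V$. Then (5.1) holds with each $Z_k$ in (4.13) replaced by $Z_k-\lambda_k^{-1/2}\langle\phi',e_k\rangle_{L_2(\mu)}$.*

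**Proof.** By the definition of $B_n$,

$$ns^2\sigma_w^2(F_n^{-1})\,\mathcal R_n^w=\langle v_n,B_nv_n\rangle .$$

Theorem 3.2 shows that the right-hand side is $O_P(\log n)$, and that

$$\sigma_w(F_n^{-1})-\sigma_w(m_n)=O_P\big(\sqrt{(\log n)/n}\big).$$

Also $\sigma_w(m_n)\to\sigma_w(F^{-1})>0$. We may therefore replace $\sigma_w(F_n^{-1})$ by $\sigma_w(m_n)$.

By Lemma 4.1, $\|B_n-B\|\to0$. This difference has rank at most four and $\|\Gamma_n\|\le1$, so $\mathrm E|\langle v_n,(B_n-B)v_n\rangle|\to0$. Part (i) now follows from Theorem 4.5.

For (ii), the likelihood ratio is $e^{-\Lambda_n}/\mathrm Ee^{-\Lambda_n}$, where

$$\Lambda_n=\frac s{\sqrt n}\sum_i\big(\phi(X_i)-\mathrm E\phi(X_i)\big).$$

As in (4.6), $\Lambda_n-\langle v_n,\phi'\circ F^{-1}\rangle\to0$ in mean square. The logarithmic Sobolev inequality gives $\mathrm Ee^{-2\Lambda_n}\le\exp(2\|\phi'\|_\infty^2)$, so the likelihood ratios are uniformly integrable. The joint convergence in Theorem 4.5 and Le Cam's third lemma give the stated shift. □

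**Corollary 5.2.** *Let $V(x)=x^2/2$, and let $\beta_n\ge0$ be any sequence. Then $\mathrm E\|v_n\|_2^2\to\infty$,*

$$\|v_n\|_2^2-\mathrm E\|v_n\|_2^2\to_d\sum_{k\ge1}\frac{Z_k^2-1}k,$$

*and*

$$\Big(n+\beta_n\binom n2\Big)(1-r_n^2)-\mathrm E\|v_n\|_2^2+\frac32\to_d\sum_{k\ge3}\frac{Z_k^2-1}k .$$

**Proof.** The asserted limits do not depend on $\alpha$, so it suffices to consider subsequences along which $\alpha_n$ converges.

The measure $\mu$ has Gaussian tails or compact support. Hence polynomials are dense in $L_2(\mu)$. By truncation, they belong to the domain of the closure of $\mathcal K$, and (4.4) applies to them. That formula gives

$$\mathcal Kx^{k-1}=kx^{k-1}+\text{terms of lower degree}.$$

By symmetry, the orthonormal polynomial of degree $k-1$ is an eigenfunction with eigenvalue $k$. Thus $\lambda_k=k$ for every $\alpha$. The first two assertions follow from Lemma 4.3 and Theorem 4.5.

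For $w\equiv1$, $B$ is the projection on the orthogonal complement of $e_1$ and $e_2$. Hence

$$\mathrm E\langle v_n,B_nv_n\rangle=\mathrm E\|v_n\|_2^2-\tfrac32+o(1).$$

Finally, $\int_0^1m_n=0$ by symmetry, and $\mathrm E\|F_n^{-1}\|_2^2=1$ by (4.1) with truncations of $g(x)=x$. Therefore $\sigma_1^2(m_n)=1-O((\log n)/n)$, and this factor may be removed from (5.1). □

**Remark 5.1.** For the quadratic potential and $w\equiv1$, the limit under the alternatives of Theorem 5.1(ii) is

$$\sum_{k\ge3}\frac{\big(Z_k-k^{-1/2}\langle\phi',e_k\rangle_{L_2(\mu)}\big)^2-1}{k}.$$

This law is stochastically larger than (1.3), and differs from it unless $\phi'$ is affine on the support of $\mu$. In all three regimes, the correlation test thus responds to every such local alternative that is not, to first order, a change of location or scale.
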